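# Random matrix approximation of spectra of integral operators in symmetric norms

Claude

*Autonomous unpublished manuscript*

Let $H$ be a Hilbert–Schmidt integral operator on $L_2(P)$ with kernel $h$. Let $H_n$ be the $n\times n$ matrix with zero diagonal and off-diagonal entries $n^{-1}h(X_i,X_j)$, where the $X_i$ are independent with law $P$. For symmetric $h$, Koltchinskii and Giné proved that the spectrum of $H_n$ converges a.s. to that of $H$ in the $\ell_2$ rearrangement distance. We consider kernels that need not be symmetric, and the rearrangement distance of any symmetric norm not equivalent to the $\ell_1$ norm. An explicit condition on the singular values of $H$ is shown to be sufficient for a.s. convergence. It is also necessary if convergence is to hold for all symmetric kernels with a prescribed spectrum. For symmetric $h$ and $1<p<2$, the spectra converge a.s. in $\ell_p$ if and only if $H$ is in the Schatten class $\mathfrak S_p$. For symmetric trace class kernels, the limit of the $\ell_1$ distance is computed. The main tool is a ratio limit theorem, uniform over all symmetric norms, that holds for every non-zero square-integrable kernel.

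*Keywords:* eigenvalues; integral operators; law of large numbers; random matrices; Schatten classes; symmetric norms

## 1. Introduction

Throughout, $X,Y,X_1,X_2,\ldots$ are independent random variables with the same law $P$ on a measurable space $(S,\mathscr S)$. A kernel is a measurable function $h:S^2\to\mathbb C$. We call it symmetric if it is real-valued and $h(x,y)=h(y,x)$. If $\sigma^2:=\mathbb E|h(X,Y)|^2<\infty$, then

$$Hg(x)=\int_S h(x,y)g(y)\,dP(y)$$

is a Hilbert–Schmidt operator on $L_2(P)$. Its empirical version is the matrix

$$H_n=\frac1n\big((1-\delta_{ij})h(X_i,X_j):1\le i,j\le n\big).$$

Write $\lambda(A)$ for the sequence of eigenvalues of $A$, and $\delta_2$ for the $\ell_2$ distance between sequences, minimized over rearrangements. The main theorem of Koltchinskii and Giné (2000) states that, for symmetric $h$,

$$\delta_2(\lambda(H_n),\lambda(H))\to0\quad\text{a.s.}\tag{1.1}$$

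whenever $\sigma<\infty$, and that this condition is necessary. Latała (1998) showed that it is necessary even for the a.s. boundedness of the operator norms of $H_n$.

So the integrability assumption in (1.1) cannot be weakened. The conclusion, however, gives little information on the many small eigenvalues of $H_n$. It does not tell whether $\sum_j|\lambda_j(H_n)|^p$ converges to $\sum_j|\lambda_j(H)|^p$ for any $p<2$. For $p=1$ this is false even if $h\equiv1$, because $H_n$ then has $n-1$ eigenvalues equal to $-1/n$.

Our aim is to determine the norms in which the law of large numbers (LLN) holds, and to remove the assumption of symmetry from its direct part. Let $N$ be a symmetric norm on sequences, and let $\delta_N$ be its rearrangement distance (see Section 2). Define

$$N^\sharp(x)=\sup N\big(\|x1_{B_1}\|_2,\ldots,\|x1_{B_m}\|_2,0,\ldots\big),\qquad \tau_N(x)=\lim_{R\to\infty}N^\sharp(x^{(R)}).\tag{1.2}$$

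The supremum is over all finite families of disjoint finite sets $B_i\subset\mathbb N$, and $x^{(R)}$ is obtained from $x$ by discarding $R$ terms of largest modulus. Our main result, Theorem 4.1, concerns any $N$ not equivalent to the $\ell_1$ norm. It states that every square-integrable kernel, symmetric or not, satisfies

$$\limsup_{n\to\infty}\delta_N(\lambda(H_n),\lambda(H))\le32\,\tau_N(s(H))\quad\text{a.s.},$$

where $s(H)$ is the sequence of singular values. It also states that every real sequence $\lambda\in\ell_2$ is the spectrum of a symmetric kernel for which this limit superior is at least $\tau_N(\lambda)/16$. Thus, *for such $N$, the LLN holds for all symmetric kernels with spectrum $\lambda$ if and only if $\tau_N(\lambda)=0$.*

For the $\ell_p$ norms with $1<p\le2$ we have $N^\sharp=N$, and the condition becomes $s(H)\in\ell_p$. The case $p=2$ contains (1.1). On the other hand, there are norms between these in which the LLN can fail although $\lambda(H)$ is a limit of finitely supported sequences. The Lorentz norm $\sum_k k^{-1/2}x_k^*$ is one of them.

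A version of (1.1) appears in Dehling and Mikosch (1994). Later work gives error bounds and expansions under additional hypotheses, such as positive definiteness, boundedness or control of the eigenfunctions (Braun 2006; Mendelson and Pajor 2006; Rosasco *et al.* 2010; Araya Valdivia 2018; Bae and Polonik 2026; Stankewitz and Wahl 2026). Adamczak and Bednorz (2015) proved (1.1) for Markov chains under a domination condition on $h$. For a class of bounded non-symmetric kernels, Grebík *et al.* (2025) proved that the spectrum is continuous with respect to the cut distance, in the Hausdorff sense and with multiplicities. For positive definite trace class kernels with the diagonal retained, convergence in $\ell_1$ follows from the LLN for sample covariance operators. We know of no earlier necessary and sufficient condition for the LLN in $\ell_p$, $1<p<2$, or in general symmetric norms.

Section 2 collects facts on symmetric norms. In Section 3 we show that, if $0<\sigma<\infty$, the norm of $s(H_n)$ is a.s. asymptotic to the norm of $\mathbb Es(H_n)$, uniformly over all symmetric norms. Section 4 contains the main theorem. It also contains a criterion for an individual symmetric square-integrable kernel, which shows that the weak and strong laws are equivalent for the norms considered there. Section 5 treats the $\ell_p$ distances for $p\le1$, and Section 6 gives examples.

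The proof of (1.1) depends on the fact that the squared Hilbert–Schmidt norm of $H_n$ is a multiple of a $U$-statistic. General symmetric norms have no such representation. We use instead the identity expressing $(n-2)H_n$ as the sum of the $n$ matrices obtained by deleting one observation. Combined with martingale inequalities, it yields summable deviation probabilities without any moment beyond the second. The expectations are then estimated by interpolation between $\ell_1$ and $\ell_2$.

## 2. Notation and some facts on symmetric norms

All sequences below tend to zero. We write $x^*$ for the non-increasing rearrangement of $(|x_j|)$, and set

$$x^{(m)}=(x^*_{m+1},x^*_{m+2},\ldots),\qquad \Sigma_k(x)=x_1^*+\cdots+x_k^*.$$

A *symmetric norm* is a norm $N$ on finitely supported real sequences that is invariant under permutations and changes of sign, with $N(1,0,\ldots)=1$. We extend it to complex sequences by

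$$N(x)=\sup_mN(|x_1|,\ldots,|x_m|,0,\ldots)\in[0,\infty].$$

Then $N(x)=N(x^*)$ and $\|x\|_\infty\le N(x)\le\|x\|_1$. Moreover, $N$ is monotone in the moduli of the coordinates and lower semicontinuous under coordinatewise convergence. The set of symmetric norms is denoted by $\mathscr N$.

For a compact operator or a matrix $A$, let $\lambda(A)$ list the non-zero eigenvalues, with algebraic multiplicity, by non-increasing modulus. Let $s(A)$ list the singular values in non-increasing order. Finite lists are completed with zeros. We write $N(A)=N(s(A))$, and similarly $\Sigma_k(A)$ and $\|A\|_p$. The Schatten class $\mathfrak S_p$ is defined by $\|A\|_p<\infty$. The next two theorems can be found in Gohberg and Krein (1969, Chapters II and III).

**Theorem 2.1 (Ky Fan, von Neumann).** *Let $N\in\mathscr N$. If $\Sigma_k(y)\le\Sigma_k(x)$ for all $k$, then $N(y)\le N(x)$. The map $A\mapsto N(A)$ is a norm on matrices, and it does not increase on passing to a submatrix.*

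**Theorem 2.2 (Weyl's inequality).** *Let $F$ be continuous and non-decreasing on $[0,\infty)$, with $F(0)=0$ and $u\mapsto F(e^u)$ convex. Then, for every compact $A$ and every $k$,*

$$\sum_{j\le k}F(|\lambda_j(A)|)\le\sum_{j\le k}F(s_j(A)).$$

Let $\mathbf 1_m$ consist of $m$ ones followed by zeros, and put $\gamma_N(m)=N(\mathbf 1_m)/m$. By Theorem 2.1, $\gamma_N$ is non-increasing, and $N(x)\ge\gamma_N(m)\|x\|_1$ if $x$ has at most $m$ non-zero terms. Hence

$$\mathscr N_0:=\{N\in\mathscr N:\gamma_N(m)\to0\}$$

is exactly the set of symmetric norms not equivalent to the $\ell_1$ norm.

To define $\delta_N(x,y)$, adjoin infinitely many zeros to both $x$ and $y$, and take the infimum of $N(x-y\circ\pi)$ over bijections $\pi$. This is a pseudometric with values in $[0,\infty]$. The same formula with $\|\cdot\|_p$ defines $\delta_p$ for $0<p\le\infty$. Since $N(x^{(m)})$ is the least norm obtainable by deleting $m$ terms of $x$,

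$$N(y^{(m)})\le N(x^{(m)})+\delta_N(x,y).\tag{2.1}$$

In particular, $|x_j^*-y_j^*|\le\delta_\infty(x,y)$. Treating separately the positions of the $m$ largest terms of either sequence, we also get

$$\delta_N(x,y)\le2m\,\delta_\infty(x,y)+N(x^{(m)})+N(y^{(m)}).\tag{2.2}$$

The following lemma turns bounds on partial sums into bounds on tails.

**Lemma 2.3.** *Let $N\in\mathscr N$ and $L\ge0$. If $\Sigma_k(y)\le L+\Sigma_k(z)$ for all $k$, then*

$$N(y^{(m)})\le L\gamma_N(m)+N(z),\qquad m\ge1.\tag{2.3}$$

*In particular, if $\Sigma_k(y)\le c\,\Sigma_k(x)$ for all $k$, then*

$$N(y^{(m)})\le c\big[R\|x\|_\infty\gamma_N(m)+N(x^{(R)})\big],\qquad m,R\ge1.\tag{2.4}$$

*Proof.* For $k\ge m$ we have $\Sigma_k(y^{(m)})\le L+\Sigma_k(z)$. For $k\le m$,

$$\Sigma_k(y^{(m)})\le\frac km\Sigma_m(y)\le\frac kmL+\frac km\Sigma_m(z)\le\frac kmL+\Sigma_k(z).$$

So $\Sigma_k(y^{(m)})\le\Sigma_k(Lm^{-1}\mathbf 1_m+z^*)$ for all $k$, and Theorem 2.1 gives (2.3). For (2.4), use $\Sigma_k(x)\le R\|x\|_\infty+\Sigma_k(x^{(R)})$. □

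A square-integrable kernel has a Schmidt expansion, convergent in $L_2(P^2)$,

$$h(x,y)=\sum_rs_r\phi_r(x)\psi_r(y).\tag{2.5}$$

Here the $s_r$ are the non-zero singular values of $H$, and $\{\phi_r\}$, $\{\psi_r\}$ are orthonormal systems. We use the column vectors

$$u_r=n^{-1/2}(\phi_r(X_i))_{i\le n},\qquad v_r=n^{-1/2}(\psi_r(X_i))_{i\le n}.$$

The sum of the first $R$ terms in (2.5) is denoted by $h_{[R]}$, and its operator and matrices by $H_{[R]}$ and $H_{[R],n}$.

Finally, $P_n$ is the empirical measure. The LLN for $U$-statistics (Serfling 1980, Theorem 5.4.A) gives $n^{-2}\sum_{i\ne j\le n}f(X_i,X_j)\to\mathbb Ef(X,Y)$ a.s. for integrable $f$. In particular, $\|H_n\|_2\to\sigma$ a.s. If $\xi\in L_1(P)$, then $n^{-1}\max_{i\le n}|\xi(X_i)|\to0$ a.s., so the matrices $D_n(\xi)=n^{-1}\operatorname{diag}(\xi(X_i))_{i\le n}$ satisfy

$$\|D_n(\xi)\|_1\to\int|\xi|\,dP,\qquad\|D_n(\xi)\|_\infty\le\|D_n(\xi)\|_2\to0\quad\text{a.s.}\tag{2.6}$$

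## 3. A ratio limit theorem

Let $\bar s_n=(\mathbb Es_j(H_n))_{j\ge1}$. This sequence is non-increasing and finitely supported, and $\|\bar s_n\|_\infty\le\sigma$.

**Theorem 3.1.** *If $0<\mathbb E|h(X,Y)|^2<\infty$, then*

$$\sup_{N\in\mathscr N}\left|\frac{N(H_n)}{N(\bar s_n)}-1\right|\to0\quad\text{a.s.}$$

We need two lemmas. Set

$$f(x,y)=|h(x,y)|^2+|h(y,x)|^2,\qquad g(x)=\int f(x,y)\,dP(y),$$

so that $\mathbb Ef(X,Y)=\mathbb Eg(X)=2\sigma^2$. For $i\le n$, let $\rho_i^2=n^{-2}\sum_{j\le n,\,j\ne i}f(X_i,X_j)$.

**Lemma 3.2.** *Let $n\ge2$, $N\in\mathscr N$ and $Z=N(H_n)$. Let $Z_i=N(A_i)$, where $A_i$ is $H_n$ with its $i$th row and column replaced by zeros. Then*

$$0\le Z-Z_i\le\sqrt2\rho_i,\qquad\sum_{i=1}^n(Z-Z_i)\le2Z,\qquad\operatorname{var}Z\le4\sigma^2.$$

*Proof.* Theorem 2.1 gives $Z_i\le Z$. The matrix $H_n-A_i$ is the sum of one row and one column, and on each of these $N$ equals the Euclidean norm. This proves the first assertion.

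Since the diagonal of $H_n$ vanishes, $\sum_iA_i=(n-2)H_n$. Hence $(n-2)Z\le\sum_iZ_i$, which is the second assertion.

As $Z_i$ does not depend on $X_i$, the Efron–Stein inequality gives $\operatorname{var}Z\le\sum_i\mathbb E(Z-Z_i)^2\le4\sigma^2$. □

The variance bound is not summable along any subsequence. The next lemma, which is in the spirit of the moment inequalities of Boucheron *et al.* (2005), provides a bound that is.

**Lemma 3.3.** *With $Z$ as in Lemma 3.2 and $a>0$, let $W=(Z/a)\wedge1$. There is a universal constant $C$ such that $\mathbb E(W-\mathbb EW)^6\le C\beta_n(a)$, where*

$$\beta_n(a)=\mathbb E\Big[\frac{g^2(X)}{a^4n}\wedge n\Big]+\mathbb E\Big[\frac{f^2(X,Y)}{a^4n^2}\wedge n^2\Big].$$

*If $\theta>1$ and $n_j=\lceil\theta^j\rceil$, then, with $C_\theta$ depending only on $\theta$,*

$$\sum_{j\ge1}\beta_{n_j}(a)\le C_\theta\,\sigma^2/a^2.\tag{3.1}$$

*Proof.* Replacing $h$ by $h/a$, we may assume $a=1$. Put $V_i=W-(Z_i\wedge1)$. Then $0\le V_i\le(\sqrt2\rho_i)\wedge1$. Since $u\mapsto(u\wedge1)/u$ is non-increasing, $V_i\le W(Z-Z_i)/Z$ when $Z>0$. Thus $\sum_iV_i\le2$ by Lemma 3.2, and Hölder's inequality gives

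$$\Big(\sum_iV_i^2\Big)^3\le\Big(\sum_iV_i\Big)^2\sum_iV_i^4\le16\sum_i(\rho_i^4\wedge1).\tag{3.2}$$

Let $\mathbb E_i$ denote conditional expectation given $X_1,\ldots,X_i$. Because $Z_i$ does not depend on $X_i$, the martingale differences of $W$ are $d_i=\mathbb E_iV_i-\mathbb E_{i-1}V_i$. Burkholder's (1973) inequality gives $\mathbb E(W-\mathbb EW)^6\le C\,\mathbb E(\sum d_i^2)^3$. Stein's inequality (Stein 1970, Chapter IV) states that, for any filtration $(\mathscr F_i)$,

$$\mathbb E\Big(\sum_i\mathbb E(V_i\mid\mathscr F_i)^2\Big)^3\le C\,\mathbb E\Big(\sum_iV_i^2\Big)^3.$$

Applying it to both terms of $d_i$ and using (3.2), we obtain, with another constant,

$$\mathbb E(W-\mathbb EW)^6\le Cn\,\mathbb E(\rho_1^4\wedge1).$$

Consider the event that $g(X_1)\le n$ and $f(X_1,X_j)\le n^2$ for $2\le j\le n$. Off this event, bound $\rho_1^4\wedge1$ by 1. On it, expand the square of the sum defining $\rho_1^2$, and condition on $X_1$. This gives

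$$\mathbb E(\rho_1^4\wedge1)\le\Pr\{g>n\}+n\Pr\{f>n^2\}+n^{-3}\mathbb Ef^21_{f\le n^2}+n^{-2}\mathbb Eg^21_{g\le n}=\frac{\beta_n(1)}n.$$

For (3.1), note that $\theta^j\le n_j\le2\theta^j$. For $q\in\{1,2\}$ and $u\ge0$, splitting the sum at $\theta^{qj}=u$ gives $\sum_j[(u^2n_j^{-q})\wedge n_j^q]\le C'_\theta u$. Apply this with $u=g(X)$, $q=1$, and with $u=f(X,Y)$, $q=2$. □

*Proof of Theorem 3.1.* Put $Z_{k,n}=\Sigma_k(H_n)$ and $e_{k,n}=\mathbb EZ_{k,n}=\Sigma_k(\bar s_n)$. By Theorem 2.1, it suffices to prove

$$\sup_k|Z_{k,n}/e_{k,n}-1|\to0\quad\text{a.s.}\tag{3.3}$$

Only $k\le n$ need be considered.

Almost surely $\bar u_1^{\mathsf T}H_n\bar v_1\to s_1$ and $\|u_1\|_2\|v_1\|_2\to1$, where the bars denote complex conjugation. So $\liminf_ne_{1,n}\ge s_1>0$ by Fatou's lemma. After multiplying $h$ by a constant, we may therefore assume $e_{k,n}\ge1$ for all $k$ and all $n\ge n_0$.

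Fix $\theta>1$ and $0<\eta<1/2$. Set $n_j=\lceil\theta^j\rceil$, $L=(1+4\sigma^2)/\eta$ and $a_l=L\theta^{l+1}$. For $n_j\ge n_0$, the sets

$$I_{j,l}=\{k\le n_j:\theta^l\le e_{k,n_j}<\theta^{l+1}\},\qquad l\ge0,$$

are intervals that partition $\{1,\ldots,n_j\}$. Let $k$ be an endpoint of a non-empty $I_{j,l}$, and write $Z=Z_{k,n_j}$, $e=e_{k,n_j}$. Then $Le\le a_l\le L\theta e$. By Lemma 3.2,

$$0\le e-\mathbb E(Z\wedge a_l)\le\frac{\mathbb EZ^2}{a_l}\le\frac{e^2+4\sigma^2}{Le}\le\eta e.$$

Hence, by Lemma 3.3,

$$\Pr\{|(Z\wedge a_l)-e|>2\eta e\}\le C(L\theta/\eta)^6\beta_{n_j}(a_l).$$

By (3.1), the right-hand side is summable over all pairs $(j,l)$. The Borel–Cantelli lemma shows that, a.s. for all large $j$, we have $|(Z\wedge a_l)-e|\le2\eta e$ at both endpoints of every non-empty $I_{j,l}$. Since $(1+2\eta)e<a_l$, this implies $|Z-e|\le2\eta e$. Monotonicity in $k$ now gives, a.s. for all large $j$,

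$$(1-2\eta)\theta^{-1}\le Z_{k,n_j}/e_{k,n_j}\le(1+2\eta)\theta\quad\text{for all }k.\tag{3.4}$$

It remains to pass from $n_j$ to all $n$. The matrix $nH_n$ is a submatrix of $(n+1)H_{n+1}$, so $nZ_{k,n}$ is non-decreasing in $n$. Taking expectations in the second assertion of Lemma 3.2 gives $(n-2)e_{k,n}\le(n-1)e_{k,n-1}$. Therefore

$$n(n-1)Z_{k,n}/e_{k,n}$$

is non-decreasing in $n\ge2$. Since $n_{j+1}/n_j\to\theta$, (3.4) yields

$$(1-2\eta)\theta^{-3}\le\liminf_n\inf_k\frac{Z_{k,n}}{e_{k,n}}\le\limsup_n\sup_k\frac{Z_{k,n}}{e_{k,n}}\le(1+2\eta)\theta^3\quad\text{a.s.}$$

Letting $\eta\downarrow0$ and $\theta\downarrow1$ along sequences proves (3.3). □

## 4. The law of large numbers

Recall the definition (1.2) of $\tau_N$, which takes values in $[0,\infty]$. The following is our main result.

**Theorem 4.1.** *Let $N$ be a symmetric norm not equivalent to the $\ell_1$ norm.*

*(a) If $\mathbb E|h(X,Y)|^2<\infty$, then*

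$$\limsup_{n\to\infty}\delta_N(\lambda(H_n),\lambda(H))\le32\,\tau_N(s(H))\quad\text{a.s.},$$

*and the exceptional set can be chosen independently of $N$.*

*(b) For every real sequence $\lambda\in\ell_2$ there is a symmetric square-integrable kernel on $[0,1]$, with $P$ Lebesgue measure, whose non-zero eigenvalues are the non-zero terms of $\lambda$ and for which*

$$\limsup_{n\to\infty}\delta_N(\lambda(H_n),\lambda(H))\ge\tfrac1{16}\tau_N(\lambda)\quad\text{a.s.}$$

*If $\tau_N(\lambda)>0$, this distance does not tend to zero in probability either.*

We derive it from a criterion for individual kernels. Define

$$\omega_N(h)=\lim_{R\to\infty}\limsup_{n\to\infty}N(\bar s_n^{(R)}).$$

**Theorem 4.2.** *Let $\mathbb E|h(X,Y)|^2<\infty$, $N\in\mathscr N_0$ and $\varepsilon_n=\delta_N(\lambda(H_n),\lambda(H))$. Then $\limsup_n\varepsilon_n\le2\omega_N(h)$ a.s., with an exceptional set independent of $N$. If $h$ is symmetric, then also $\limsup_n\varepsilon_n\ge\omega_N(h)/2$ a.s., and the following are equivalent:*

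(i) *$\varepsilon_n\to0$ a.s.;*

(ii) *$\varepsilon_n\to0$ in probability;*

(iii) *$\omega_N(h)=0$.*

For sums of independent random vectors, equivalences of this kind are due to Kuelbs and Zinn (1979) and de Acosta (1981).

We begin with the eigenvalues that stay away from zero. The argument combines the finite-rank truncation of Koltchinskii and Giné (2000) with the classical Hilbert–Carleman determinant.

**Lemma 4.3.** *Let $\sigma<\infty$, and let $A_n$ be random $n\times n$ matrices with $\|A_n-H_n\|_2\to0$ a.s. Then $\delta_\infty(\lambda(A_n),\lambda(H))\to0$ a.s.*

*Proof.* Fix $k\ge2$ and $R$, and let $B_n=\sum_{r\le R}s_ru_rv_r^{\mathsf T}$. The trace of $B_n^k$ is a polynomial in the numbers $P_n(\psi_r\phi_q)$, and the same polynomial in the numbers $\int\psi_r\phi_q\,dP$ is $\operatorname{tr}H_{[R]}^k$. So $\operatorname{tr}B_n^k\to\operatorname{tr}H_{[R]}^k$ a.s.

The matrices $B_n$ and $H_{[R],n}$ differ by a diagonal matrix of the form (2.6). Hence, by the LLN for $U$-statistics, $\|A_n-B_n\|_2\to\|H-H_{[R]}\|_2$ a.s. Using

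$$|\operatorname{tr}A^k-\operatorname{tr}B^k|\le k(\|A\|_2\vee\|B\|_2)^{k-1}\|A-B\|_2$$

and letting $R\to\infty$, we find that a.s. $\operatorname{tr}A_n^k\to\operatorname{tr}H^k$ for all $k\ge2$, and $\sup_n\|A_n\|_2<\infty$. Fix an outcome with these properties.

For a Hilbert–Schmidt operator $A$, the function

$$G_A(z)=\prod_j(1-z\lambda_j(A))e^{z\lambda_j(A)}$$

is entire and satisfies $|G_A(z)|\le\exp(|z|^2\|A\|_2^2/2)$. For $|z|\|A\|_2<1$ it equals $\exp(-\sum_{k\ge2}z^k\operatorname{tr}A^k/k)$ (Gohberg and Krein 1969, Chapter IV). Since $|\operatorname{tr}A^k|\le\|A\|_2^k$, we have $G_{A_n}\to G_H$ near zero. By Vitali's theorem, the convergence is locally uniform on $\mathbb C$.

Let $\epsilon>0$ differ from all $|\lambda_j(H)|$, and apply Hurwitz's theorem in the disc $|z|<1/\epsilon$. For large $n$, the eigenvalues of $A_n$ and of $H$ of modulus greater than $\epsilon$ can be paired, with errors tending to zero. Pairing all the other eigenvalues with zeros gives $\limsup_n\delta_\infty(\lambda(A_n),\lambda(H))\le\epsilon$. □

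*Proof of Theorem 4.2.* We may assume $\sigma>0$. We work on the event of probability one on which Theorem 3.1 holds, $\delta_\infty(\lambda(H_n),\lambda(H))\to0$ and $\|H_n\|_2\to\sigma$. There are $c_n\to1$ such that, for large $n$ and all $k$,

$$c_n^{-1}\Sigma_k(\bar s_n)\le\Sigma_k(H_n)\le c_n\Sigma_k(\bar s_n).\tag{4.1}$$

By Weyl's inequality, $\Sigma_k(\lambda(H_n))\le\Sigma_k(H_n)$. So (2.4) gives

$$N(\lambda(H_n)^{(m)})\le c_n\big[R\sigma\gamma_N(m)+N(\bar s_n^{(R)})\big].$$

Letting $n$, $m$ and $R$ tend to infinity in this order, we get

$$\lim_m\limsup_nN(\lambda(H_n)^{(m)})\le\omega_N(h).$$

By lower semicontinuity, $N(\lambda(H)^{(m)})\le\liminf_nN(\lambda(H_n)^{(m)})$. Now (2.2) yields $\limsup_n\varepsilon_n\le2\omega_N(h)$.

Suppose $h$ is symmetric, so that $s(H_n)=\lambda(H_n)^*$. The first inequality in (4.1), with (2.4) and (2.1), gives

$$N(\bar s_n^{(m)})\le c_n\big[R\|H_n\|_2\gamma_N(m)+N(\lambda(H)^{(R)})+\varepsilon_n\big].\tag{4.2}$$

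Since $\lambda(H_n)^{(n)}=0$, (2.1) also shows that

$$\lim_RN(\lambda(H)^{(R)})\le\varepsilon_n\quad\text{for every }n.\tag{4.3}$$

Taking the same successive limits in (4.2) gives $\omega_N(h)\le2\limsup_n\varepsilon_n$.

It remains to show that (ii) implies (iii). Under (ii), the left-hand side of (4.3) is zero. The left-hand side of (4.2) is not random, and every subsequence of $(\varepsilon_n)$ has a further subsequence tending to zero a.s. Hence

$$\limsup_nN(\bar s_n^{(m)})\le R\sigma\gamma_N(m)+N(\lambda(H)^{(R)}).$$

Let $m\to\infty$ and then $R\to\infty$. □

To estimate $\omega_N(h)$, we use the $K$-functional of the couple $(\ell_1,\ell_2)$,

$$K_t(x)=\inf\{\|a\|_1+t\|b\|_2:x=a+b\},\qquad t\ge1.$$

Each $K_t$ is a symmetric norm. With $Q_k(x)=\|x^{(k-1)}\|_2$, a form of Holmstedt's (1970) formula reads

$$\Sigma_k(x)\vee\sqrt k\,Q_k(x)\le K_{\sqrt k}(x)\le\Sigma_k(x)+\sqrt k\,Q_k(x).\tag{4.4}$$

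For the upper bound, let $a$ consist of the $k$ largest terms of $x$. For the lower bound, if $x=a+b$, then $\Sigma_k(x)\le\|a\|_1+\sqrt k\|b\|_2$ and $Q_k(x)\le Q_k(a)+\|b\|_2$, while $Q_k(a)^2\le a_k^*\|a\|_1\le\|a\|_1^2/k$.

**Lemma 4.4.** *If $\sigma<\infty$, then $\mathbb E\|H_n\|_1\le2\|H\|_1$ and $K_t(\bar s_n)\le2K_t(s(H))$ for all $n$ and $t\ge1$.*

*Proof.* The matrix of the kernel $\phi_r(x)\psi_r(y)$ is $u_rv_r^{\mathsf T}$ minus its diagonal. Its trace norm is at most $2\|u_r\|_2\|v_r\|_2$, which has expectation at most 2. Summing over $r$ proves the first claim.

Now write $s(H)=a+b$, with $a\in\ell_1$ and with $a,b$ vanishing where $s(H)$ does. Replacing $s_r$ in (2.5) by $a_r$ and by $b_r$ gives a decomposition $H_n=A_n+B_n$ a.s., with $\mathbb E\|A_n\|_1\le2\|a\|_1$ and $\mathbb E\|B_n\|_2\le\|b\|_2$. By Jensen's inequality,

$$K_t(\bar s_n)\le\mathbb EK_t(H_n)\le2\|a\|_1+t\|b\|_2.$$

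Take the infimum over $a$ and $b$. □

The next lemma is a variant of the description of the interpolation spaces between $\ell_1$ and $\ell_2$. The splitting into heads and tails goes back to Lorentz and Shimogaki (1971); see also Cwikel and Nilsson (2017) and Cadilhac *et al.* (2020). Montgomery-Smith (1990) showed that $\Sigma_k^\sharp$ is equivalent to $K_{\sqrt k}$. We give a direct proof of the statement we need.

**Lemma 4.5.** *Let $x\in\ell_2$ and let $y$ be finitely supported. If $K_t(y)\le K_t(x)$ for all $t\ge1$, then $N(y)\le8N^\sharp(x)$ for every $N\in\mathscr N$.*

*Proof.* We may assume $x=x^*$ and $y=y^*$. By (4.4),

$$\Sigma_k(y)+\sqrt k\,Q_k(y)\le2\Sigma_k(x)+2\sqrt k\,Q_k(x).$$

Let $I=\{k:\Sigma_k(y)\le2\Sigma_k(x)\}$. Then $Q_k(y)\le2Q_k(x)$ for $k\notin I$. Put $a=y1_I$ and $b=y-a$. Given $k$, consider the last index in $I$ not exceeding $k$, and the first index outside $I$ not less than $k$, when these exist. This shows that

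$$\sum_{i\le k}a_i\le2\sum_{i\le k}x_i,\qquad\sum_{i\ge k}b_i^2\le4\sum_{i\ge k}x_i^2.\tag{4.5}$$

By duality and the rearrangement inequality, there is a finitely supported non-increasing $w\ge0$ with $N(y)=\sum w_iy_i$ and $\sum w_i|z_i|\le N(z)$ for all $z$. Summation by parts and (4.5) give $\sum w_ia_i\le2\sum w_ix_i$. So

$$N(y)\le2N(x)+N(b).$$

Let $J=\{i:b_i^2>8x_i^2\}$, a finite set. Going through $J$ in decreasing order, we choose disjoint finite sets $B_i\subset\{i,i+1,\ldots\}$ such that

$$b_i^2/8\le\sum_{r\in B_i}x_r^2\le b_i^2/4.$$

To see that this is possible, note that when $i$ is reached, the sum of $x_r^2$ over the unused indices $r\ge i$ is at least

$$\sum_{r\ge i}x_r^2-\frac14\sum_{j>i}b_j^2\ge\frac{b_i^2}4.$$

Each of its terms is less than $b_i^2/8$. So we can add unused indices one at a time until the sum first reaches $b_i^2/8$.

It follows that $N(b1_J)\le\sqrt8N^\sharp(x)$, while $N(b1_{J^c})\le\sqrt8N(x)$. Since $N\le N^\sharp$ and $2+2\sqrt8<8$, the lemma is proved. □

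*Proof of Theorem 4.1.* (a) Let $\bar s_{R,n}=\mathbb Es(H_n-H_{[R],n})$. Lemmas 4.4 and 4.5, applied to the kernel $h-h_{[R]}$, give $N(\bar s_{R,n})\le16N^\sharp(s(H)^{(R)})$. The triangle inequality and Lemma 4.4 give

$$\Sigma_k(\bar s_n)\le2\|H_{[R]}\|_1+\Sigma_k(\bar s_{R,n}).$$

Hence, by (2.3),

$$N(\bar s_n^{(m)})\le2\|H_{[R]}\|_1\gamma_N(m)+16N^\sharp(s(H)^{(R)})$$

for all $n$, $m$ and $R$. Thus $\omega_N(h)\le16\tau_N(s(H))$, and Theorem 4.2 applies.

(b) We use eigenfunctions with disjoint supports, as in Giné and Zhang (1996) and Koltchinskii and Giné (2000, Proposition 3.4). The sizes of the supports are chosen so that, at a prescribed sample size, a block of eigenvalues of $H$ has a good chance of producing a singular value of $H_n$ as large as the $\ell_2$ norm of the block.

Let $\tau=\tau_N(\lambda)$. If $\tau=0$, any symmetric kernel with the given spectrum will do. Otherwise $\lambda$ has infinitely many non-zero terms, and we may assume $|\lambda_1|\ge|\lambda_2|\ge\cdots>0$. Choose numbers $t_l<\tau$ with $t_l\to\tau$.

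Since $N^\sharp(\lambda^{(R)})\ge\tau$ for all $R$, there are integers $0=R_0<R_1<\cdots$ and partitions $\{B_{l,i}\}_i$ of $\{R_{l-1}+1,\ldots,R_l\}$ such that

$$z_l=(z_{l,i})_i,\qquad z_{l,i}=\|\lambda1_{B_{l,i}}\|_2,$$

satisfies $N(z_l)>t_l$. Number the blocks so that $z_l$ is non-increasing. Note that $\|z_l\|_\infty\to0$.

Put $n_l=2^{l+4}R_l$ and

$$\pi_r=\frac{|\lambda_r|}{n_lz_{l,i}},\qquad r\in B_{l,i}.$$

For these $r$ we have $\pi_r\le1/n_l$, so $\sum_r\pi_r<1$. Choose disjoint intervals $J_r\subset[0,1]$ of lengths $\pi_r$, and define

$$h(x,y)=\sum_r\lambda_r\pi_r^{-1}1_{J_r}(x)1_{J_r}(y).$$

This kernel is symmetric and square-integrable, and it has the required spectrum.

Fix $l$, and let $n=n_l\ge32$. Let $T_i$ be the number of pairs $j<j'\le n$ such that $X_j$ and $X_{j'}$ lie in the same interval $J_r$ with $r\in B_{l,i}$. Summing over $r\in B_{l,i}$, we have $\sum\pi_r^2=n^{-2}$ and $\sum\pi_r^3\le n^{-3}$. Therefore

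$$\mathbb ET_i=\frac{n-1}{2n}\ge\frac{31}{64},\qquad\mathbb ET_i^2\le\mathbb ET_i+n^3\sum\pi_r^3+(\mathbb ET_i)^2\le\frac74.$$

It follows that $\Pr\{T_i\ge1\}\ge(\mathbb ET_i)^2/\mathbb ET_i^2\ge1/8$.

Select one such pair for every $i$ with $T_i\ge1$. The corresponding principal submatrix of $H_n$ is the direct sum of the blocks $\pm z_{l,i}\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. So $\Sigma_k(H_n)\ge\sum_{i\le k}z_{l,i}1_{T_i\ge1}$, and hence $\Sigma_k(z_l)\le8\Sigma_k(\bar s_{n_l})$ for all $k$. By (2.4),

$$t_l-m\|z_l\|_\infty\le N(z_l^{(m)})\le8\big[R\sigma\gamma_N(m)+N(\bar s_{n_l}^{(R)})\big].$$

Letting $l$, $m$ and $R$ tend to infinity in this order gives $\tau\le8\omega_N(h)$. Both assertions now follow from Theorem 4.2. □

**Corollary 4.6.** *Let $1<p\le2$. If $H\in\mathfrak S_p$, then $\delta_p(\lambda(H_n),\lambda(H))\to0$ a.s. Conversely, if $h$ is any symmetric kernel and $\lambda(H_n)$ converges a.s. in $\delta_p$, then $\mathbb Eh^2(X,Y)<\infty$ and $H\in\mathfrak S_p$.*

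*Proof.* The $\ell_p$ norm belongs to $\mathscr N_0$, and it satisfies $N^\sharp=N$ because $\|x1_B\|_2\le\|x1_B\|_p$. So Theorem 4.1(a) gives the first claim.

For the converse, $\sup_n\|H_n\|_\infty<\infty$ a.s., so $\sigma<\infty$ by Latała's theorem. Lemma 4.3 identifies the limit as $\lambda(H)$. This sequence is at finite $\delta_p$ distance from a finitely supported one, so it lies in $\ell_p$. □

By (4.3), the condition $N(\lambda(H)^{(R)})\to0$ is always necessary for the LLN. We can now identify the norms for which it is sufficient.

**Corollary 4.7.** *For $N\in\mathscr N$, the following are equivalent:*

(i) *$\delta_N(\lambda(H_n),\lambda(H))\to0$ a.s. for every symmetric square-integrable kernel, on any probability space, such that $N(\lambda(H)^{(R)})\to0$;*

(ii) *$N\in\mathscr N_0$, and there is $C<\infty$ such that $N^\sharp(x)\le C(N(x)+\|x\|_2)$ for all finitely supported $x$.*

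*Proof.* The inequality in (ii) extends to all sequences by monotone limits, so (ii) implies (i) by Theorem 4.1(a).

If $N\notin\mathscr N_0$, then (i) fails for $h\equiv1$. If $N\in\mathscr N_0$ but no constant $C$ exists, choose finitely supported sequences $y_j$ with $N(y_j)+\|y_j\|_2\le2^{-j}$ and $N^\sharp(y_j)\ge1$. Their concatenation $\lambda$ is in $\ell_2$ and satisfies $N(\lambda^{(R)})\to0$ and $\tau_N(\lambda)\ge1$. So (i) fails by Theorem 4.1(b). □

## 5. Trace class operators and the diagonal

We turn to the $\ell_1$ norm, excluded so far, and to the $\ell_p$ distances with $p<1$. If $H\in\mathfrak S_1$, the series

$$\kappa(x)=\sum_rs_r\phi_r(x)\psi_r(x)$$

converges absolutely a.e. and in $L_1(P)$. This is the natural diagonal of $h$ (compare Brislawn 1991). It depends only on $H$, since $\int\xi\kappa\,dP$ is the trace of $H$ composed with multiplication by $\xi$, for every bounded $\xi$. Put

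$$\hat H_n=H_n+D_n(\kappa),$$

so that $\hat H_n=\sum_rs_ru_rv_r^{\mathsf T}$ a.s.

**Theorem 5.1.** *(a) If $0<p\le1$ and $H\in\mathfrak S_p$, then $\delta_p(\lambda(\hat H_n),\lambda(H))\to0$ a.s.*

*(b) If $h$ is symmetric and $H\in\mathfrak S_1$, then*

$$\delta_1(\lambda(H_n),\lambda(H))\to\int|\kappa|\,dP\quad\text{a.s.}$$

As noted in Section 1, the case of (a) with $p=1$ and $H$ positive definite is not new.

*Proof.* (a) We first show that

$$\lim_R\limsup_n\|s(\hat H_n)^{(R)}\|_p=0\quad\text{a.s.}\tag{5.1}$$

Recall that $\|s(A)^{(R)}\|_p$ is the minimum of $\|A-B\|_p$ over matrices $B$ of rank at most $R$. Let $\xi_r=s_r(|\phi_r|^2+|\psi_r|^2)/2$. Then $\|s_ru_rv_r^{\mathsf T}\|_1\le P_n\xi_r$ and $\int\xi_r\,dP=s_r$. For $p=1$, (5.1) follows from the ordinary LLN applied to $\sum_{r>R}\xi_r$.

For $p<1$, let $C_{j,n}$ and $\zeta_j$ be the sums of $s_ru_rv_r^{\mathsf T}$ and of $\xi_r$ over $2^j\le r<2^{j+1}$. Since $C_{j,n}$ has rank at most $2^j$, Hölder's inequality gives $\|C_{j,n}\|_p^p\le2^{j(1-p)}(P_n\zeta_j)^p$. Integrating the maximal inequality $\Pr\{\sup_nP_n\zeta_j>t\}\le t^{-1}\int\zeta_j\,dP$, we get

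$$\mathbb E\sum_{j\ge0}\sup_n\|C_{j,n}\|_p^p\le\frac1{1-p}\sum_{j\ge0}2^js_{2^j}^p<\infty.$$

The functional $\|\cdot\|_p^p$ is subadditive on matrices (McCarthy 1967). Hence $\|s(\hat H_n)^{(2^J)}\|_p^p\le\sum_{j\ge J}\|C_{j,n}\|_p^p$, and (5.1) follows.

Next let $M=\sup_n\|\hat H_n\|_2$, which is a.s. finite. If $\epsilon>0$ and $m\ge M^2/\epsilon^2$, all terms of $\lambda(\hat H_n)^{(m)}$ are at most $\epsilon$. Apply Theorem 2.2 with $F(u)=\log(1+(u/\epsilon)^p)$. Since $(u/\epsilon)^p\le2F(u)$ for $u\le\epsilon$, and $F(u)\le(u/\epsilon)^p$ for all $u$,

$$\|\lambda(\hat H_n)^{(m)}\|_p^p\le2R\epsilon^p\log\big(1+(M/\epsilon)^p\big)+2\|s(\hat H_n)^{(R)}\|_p^p.$$

Let successively $n\to\infty$, $m\to\infty$, $\epsilon\to0$ and $R\to\infty$. By (5.1), $\lim_m\limsup_n\|\lambda(\hat H_n)^{(m)}\|_p=0$ a.s. Also $\lambda(H)\in\ell_p$ by Theorem 2.2, and $\delta_\infty(\lambda(\hat H_n),\lambda(H))\to0$ a.s. by Lemma 4.3 and (2.6). The claim follows from the analogue of (2.2),

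$$\delta_p^p(x,y)\le2m\,\delta_\infty^p(x,y)+\|x^{(m)}\|_p^p+\|y^{(m)}\|_p^p.$$

(b) Here $\kappa$ is real. Write $D_n=D_n(\kappa)$ and $\varepsilon_n=\delta_1(\lambda(H_n),\lambda(H))$. Lidskii's inequality for symmetric matrices (see Koltchinskii and Giné 2000, Theorem 2.1) gives $\delta_1(\lambda(H_n),\lambda(\hat H_n))\le\|D_n\|_1$. By (a) and (2.6), $\limsup_n\varepsilon_n\le\int|\kappa|\,dP$ a.s.

In the other direction, approximate $H_n$ and $\hat H_n$ by matrices of rank at most $R$, and then use (2.1):

$$\begin{aligned}\|D_n\|_1-2R\|D_n\|_\infty&\le\|s(D_n)^{(2R)}\|_1\le\|s(H_n)^{(R)}\|_1+\|s(\hat H_n)^{(R)}\|_1\\&\le\varepsilon_n+\delta_1(\lambda(\hat H_n),\lambda(H))+2\|\lambda(H)^{(R)}\|_1.\end{aligned}$$

Letting $n\to\infty$ and then $R\to\infty$ gives $\liminf_n\varepsilon_n\ge\int|\kappa|\,dP$ a.s. □

This completes the description of the LLN in the $\ell_p$ scale for symmetric kernels. Case (i) below is due to Koltchinskii and Giné (2000) and Latała (1998).

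**Corollary 5.2.** *Let $h$ be a symmetric kernel. The sequence $\lambda(H_n)$ converges a.s. in $\delta_p$ if and only if $\mathbb Eh^2(X,Y)<\infty$ and one of the following holds:*

(i) *$2\le p\le\infty$;*

(ii) *$1<p<2$ and $H\in\mathfrak S_p$;*

(iii) *$0<p\le1$, $H\in\mathfrak S_p$ and $\kappa=0$ a.e.*

*The limit is then $\lambda(H)$.*

*Proof.* Sufficiency follows from Corollary 4.6, the inequality $\delta_p\le\delta_2$ for $p\ge2$, and Theorem 5.1(a). Conversely, convergence implies, as in Corollary 4.6, that $\sigma<\infty$ and that the limit is $\lambda(H)\in\ell_p$. If $p\le1$, then $\delta_1\le\delta_p$, and Theorem 5.1(b) forces $\kappa=0$ a.e. □

## 6. Examples

### 6.1. A Lorentz norm

Let $N(x)=\sum_kk^{-1/2}x_k^*$. This norm is in $\mathscr N_0$, and $\|x\|_2\le N(x)\le C_p\|x\|_p$ for every $1<p<2$.

Take disjoint blocks of sizes $\lfloor M/k\rfloor$, $1\le k\le M$, and let $m\le M(1+\log M)$ be their total size. Then

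$$N^\sharp(\mathbf 1_m)\ge\sum_{k\le M}\frac1{\sqrt k}\sqrt{\frac M{2k}}\ge\sqrt{M/2}\,\log M,\qquad N(\mathbf 1_m)\le2\sqrt{M(1+\log M)}.$$

So condition (ii) of Corollary 4.7 fails. There is therefore a symmetric square-integrable kernel with $\sum_kk^{-1/2}|\lambda_k(H)|<\infty$ for which the LLN in $\delta_N$ fails. By Theorem 4.2, it fails even in probability. Thus property (i) of Corollary 4.7 does not pass from two norms to every norm between them.

### 6.2. Polynomial decay and Green functions

Suppose that $s_k(H)=O(k^{-\alpha})$ with $1/2<\alpha<1$. By Corollary 4.6, the LLN holds in $\delta_p$ for every $p>1/\alpha$. The rate of decay is also inherited by the matrices. Indeed, Theorem 2.2, (4.1), (4.4) and Lemma 4.4 give, a.s. for large $n$ and all $k$,

$$k|\lambda_k(H_n)|\le\Sigma_k(H_n)\le2c_n\big[\Sigma_k(s(H))+\sqrt k\,Q_k(s(H))\big].$$

The bracket is $O(k^{1-\alpha})$, so

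$$\sup_{n,k}k^\alpha|\lambda_k(H_n)|<\infty\quad\text{a.s.}$$

Neither conclusion requires any information on the eigenfunctions.

For instance, let $P$ be uniform on a bounded smooth domain in $\mathbb R^d$, $d=2$ or $3$, and let $h$ be the Green function of the Dirichlet Laplacian. By Weyl's law, $\lambda_k(H)\asymp k^{-2/d}$. Corollary 5.2 shows that the LLN holds in $\delta_p$ exactly when $p>d/2$. For these $p$ it also holds for the non-symmetric kernels $q(x)h(x,y)$, with $q$ bounded, measurable and complex-valued, because their singular values are at most $\|q\|_\infty\lambda_k(H)$.

In dimension one, the Green function $h(x,y)=x\wedge y-xy$ on $[0,1]$ defines a trace class operator with $\kappa(x)=x(1-x)$. By Theorem 5.1, $\delta_1(\lambda(H_n),\lambda(H))\to1/6$ a.s., whereas $\delta_p(\lambda(\hat H_n),\lambda(H))\to0$ a.s. for every $p>1/2$.
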